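# Resilient Consensus Beyond One Third of Byzantine Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a fraction of every normal agent's neighbors may be Byzantine if consensus is to be reached in a well chosen time-invariant network of large degree. In complete networks the limit is $1/3$. We show that in directed networks it is $1/2$, and that it is approached by the continuous-time protocol ARC-P, which uses no relaying, signatures or knowledge of the topology. For every $F$ there is a digraph with all in-degrees $2F+2$ on which ARC-P tolerates $F$ Byzantine in-neighbors per normal agent. Passing $1/3$ by a fixed margin requires a number of agents exponential in the degree. For $d\ge 2F+2$ we determine, up to a factor $O(d^3)$, the least size of a network of in-degree $d$ on which some deterministic synchronous algorithm tolerates $F$ Byzantine in-neighbors per normal agent. For undirected networks of large minimum degree, the limit for ARC-P lies strictly between $1/3$ and $1/2$.

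## I. INTRODUCTION

An agent in a sensor field or a vehicle fleet hears only a small part of its network. It is therefore natural to state security assumptions locally, by supposing that at most a fraction $f$ of each normal agent's neighbors are compromised. When everyone hears everyone and the compromised agents are Byzantine, consensus requires that they be fewer than one third of all agents [2], [3]. This bound is attained by simple rules that discard extreme values and average the rest [4].

For incomplete networks, research has concentrated on deciding whether such rules succeed on a given graph. Exact criteria are known in discrete time when the number of Byzantine nodes is bounded in total [5] or in each neighborhood [6]. LeBlanc, Zhang, Sundaram and Koutsoukos [1] treated the fractional assumption in continuous time, using the Adversarial Robust Consensus Protocol (ARC-P). They showed that $f$-fraction robustness of the graph is necessary and that $p$-fraction robustness with $p>2f$ is sufficient.

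These criteria do not say for which $f$ a suitable network exists. By a theorem of Stiebitz [9], an undirected graph of minimum degree $\delta$ is not $p$-fraction robust for $p>1/2+1/\delta$. On such graphs the sufficient condition of [1] stops near $f=1/4$. Complete graphs reach $1/3$, which is also the trimming fraction of the parameter-free rule in [8]. The known degree obstruction is weaker: tolerating $F$ Byzantine nodes needs in-degree $2F+1$ [5], [7]. An honest local majority is enough to forward the value of a trusted source, as in [10], but consensus has no trusted source. To our knowledge, no family of networks of growing degree was known to tolerate a fixed fraction above $1/3$.

This paper proves three results about the range between $1/3$ and $1/2$.

1. **One half can be approached.** For every $F\ge1$, ARC-P tolerates $F$ Byzantine in-neighbors per normal node on some digraph with all in-degrees $2F+2$ (Theorem 3). For even in-degree, no algorithm tolerates more.

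2. **The size required is determined up to a polynomial factor.** Let $d\ge2F+2$ and $P=\Pr[\mathrm{Bin}(d,1/3)>F]$. The smallest network of in-degree $d$ on which some deterministic synchronous algorithm tolerates $F$ Byzantine in-neighbors has between $1/(3P)$ and $34d^3/P$ nodes (Theorems 1 and 5). This gives the asymptotically best fraction for each exponential network size (Corollary 1). For fixed $f<1/2$, size exponential in $d$ also suffices for ARC-P, though our exponent is larger (Theorem 4).

3. **Undirected networks have a different threshold.** ARC-P tolerates every $f<(3-\sqrt5)/2\approx0.382$ on suitable undirected networks of arbitrarily large minimum degree (Theorem 6). For an absolute constant $\gamma>0$, it fails at $f=1/2-\gamma$ on every undirected network of large minimum degree (Theorem 2).

The constructions use the fact that the local assumptions of different nodes overlap. We wire the network so that, taken together, they force a small core to contain a much lower fraction of adversaries than $f$. Some such effect is unavoidable, because consensus is impossible when the nodes split into three possible adversary sets [3], [11].

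Several ingredients come from elsewhere. Relying on the assumptions of other nodes is a theme of work on federated trust [12]. Attaching new vertices to all subsets of a core goes back to Thomassen [13], and our random covering follows Erdős [14]. The tree in Theorem 3 iterates a gadget of Christoph, Petrova and Steiner [15]. Counting boundary edges along a cascade is standard in the study of contagion [16].

## II. SYSTEM MODEL AND PROBLEM FORMULATION

A network is a time-invariant digraph $\mathcal D=(\mathcal V,\mathcal E)$ on $n$ nodes, without loops or parallel edges. Node $i$ *listens to* its $d_i\ge1$ in-neighbors. A network is *undirected* if $\mathcal E$ is symmetric. The nodes are partitioned into normal agents $\mathcal N$ and adversaries $\mathcal A$. For a fraction $f$, put $F_i=\lfloor fd_i\rfloor$.

### A. Normal Agent Dynamics

Each normal agent has a state $x_i\in\mathbb R$. Under ARC-P it has integrator dynamics, with an input that depends only on its own state and the values it currently receives.

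For comparison we also consider *general algorithms*. These are deterministic and run in synchronous rounds. The agents may know the whole topology, use unlimited memory and computation, and send arbitrary messages along edges. A receiver knows on which edge a message arrived, but there are no signatures.

### B. Adversary Model

Adversaries are Byzantine: they are omniscient and may convey arbitrary, different values to different out-neighbors. In continuous time the conveyed values are continuous functions of time. The scope of the threat is the $f$-fraction local model of [1].

**Definition 1.** A set $\mathcal A\subsetneq\mathcal V$ is **admissible** if every $i\notin\mathcal A$ has at most $F_i$ in-neighbors in $\mathcal A$.

### C. Resilient Asymptotic Consensus

Let $M_{\mathcal N}(t)$ and $m_{\mathcal N}(t)$ be the largest and smallest normal states.

**Definition 2.** An algorithm **tolerates $f$** on $\mathcal D$ if, for every admissible set, adversary behavior and initial condition, the normal states stay in $[m_{\mathcal N}(0),M_{\mathcal N}(0)]$ and converge to a common limit. If all in-degrees equal $d$, it **tolerates $F$** if it tolerates $f=F/d$.

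We write
$$P(d,F)=\Pr[\mathrm{Bin}(d,\tfrac13)>F],\qquad I(f,\alpha)=f\ln\frac f\alpha+(1-f)\ln\frac{1-f}{1-\alpha}.$$
For fixed $0<\alpha<f<1$, the probability $\Pr[\mathrm{Bin}(d,\alpha)>fd]$ is at most $e^{-dI(f,\alpha)}$ and equals $e^{-dI(f,\alpha)+o(d)}$. See [17], [18] for the standard probabilistic tools used below.

## III. RESILIENT CONSENSUS ALGORITHM

ARC-P with parameter $f\le1/2$ is the following rule [1]. At each time $t$, normal node $i$ performs three steps.

1. It collects the values $x_{(j,i)}(t)$ conveyed by its in-neighbors.
2. Among the values strictly above $x_i(t)$ it discards the $F_i$ largest, or all of them if there are fewer. It treats the values strictly below $x_i(t)$ symmetrically.
3. It applies
$$\dot x_i(t)=\sum_{j\text{ kept}}w_{(j,i)}(t)\big(x_{(j,i)}(t)-x_i(t)\big).$$

The weights are piecewise continuous and lie in a fixed interval $[w_-,w_+]$ with $w_->0$. Solutions are understood in the sense of Carathéodory. The parameter of the protocol always equals the fraction in the adversary model.

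By [1, Lemma 1] and its proof, every kept value lies in $[m_{\mathcal N}(t),M_{\mathcal N}(t)]$. Hence $M_{\mathcal N}$ is nonincreasing and $m_{\mathcal N}$ is nondecreasing.

## IV. ISOLATED SETS AND GUARDS

**Definition 3.** Given an admissible set, a set $S\subseteq\mathcal N$ is **isolated** if every $i\in S$ has at most $F_i$ normal in-neighbors outside $S$.

We repeatedly use three immediate consequences of the definitions.

- **(P1)** A node with more than $F_i$ in-neighbors in $\mathcal A$ belongs to $\mathcal A$.
- **(P2)** A node with more than $F_i$ normal in-neighbors outside an isolated set $S$ is not in $S$.
- **(P3)** Each node $i$ of an isolated set $S$ has at least $d_i-2F_i$ in-neighbors in $S$. So if $f<1/2$, a nonempty isolated set contains a directed cycle.

The directed constructions share one component. Let $d\ge2F+2$.

**Definition 4.** Let $T_1,\dots,T_k$ be sets of $d$ nodes each. Their **guard** consists of new groups $W_1,\dots,W_k$ and $Z_2,\dots,Z_k$, each of $d$ nodes, with $Z_1=W_1$. Every node of $W_j$ listens to $T_j$. For $j\ge2$, every node of $Z_j$ listens to $F+1$ nodes of $W_j$ and $d-F-1$ nodes of $Z_{j-1}$. The **output** is $Z=Z_k$.

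A guard is acyclic and has at most $2dk$ nodes, all of in-degree $d$. Since $d-F-1\ge F+1$, property (P1) gives
$$|\mathcal A\cap T_j|>F\ \text{ for some }j\quad\Longrightarrow\quad Z\subseteq\mathcal A. \tag{1}$$
We will feed $Z$ back into the network so that $Z\subseteq\mathcal A$ forces $\mathcal A=\mathcal V$. No admissible set can then satisfy the left side of (1). The next lemma chooses the sets $T_j$ economically.

**Lemma 1.** Let $F<d<s\le m/2$ and $p=(1-d/s)^d\Pr[\mathrm{Bin}(d,s/m)>F]$. Any $m$-set has a list of $\lceil m/p\rceil$ subsets of size $d$ such that every subset of size at least $s$ meets one of them in more than $F$ elements.

*Proof.* Write $(x)_j=x(x-1)\cdots(x-j+1)$. A uniformly random $d$-subset meets a fixed $s$-set in exactly $j$ elements with probability
$$\binom dj\frac{(s)_j(m-s)_{d-j}}{(m)_d}\ge\Big(1-\frac ds\Big)^d\binom dj\Big(\frac sm\Big)^j\Big(1-\frac sm\Big)^{d-j}.$$
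So it meets that set in more than $F$ elements with probability at least $p$. All of $\lceil m/p\rceil$ independent choices fail with probability at most $e^{-m}$. There are at most $2^m$ sets to consider. ∎

**Lemma 2.** Fix $\eta>0$. Let $d$ be large, $m=\lceil d^{3/2}\rceil$ and $d/2\le h\le d$. Any $m$-set has $h$-subsets $N_1,\dots,N_m$ such that, for every subset $G$, all but at most $\eta d$ indices $i$ satisfy $|N_i\cap G|>(|G|/m-\eta)h$.

*Proof.* Choose the subsets independently and uniformly. By Hoeffding's inequality for sampling without replacement, a given index fails for a given $G$ with probability at most $e^{-\eta^2d}$. The conclusion therefore fails with probability at most $2^m(me^{-\eta^2d})^{\eta d}=o(1)$. ∎

## V. RESILIENT CONSENSUS ANALYSIS

We first reduce the behavior of ARC-P to a question about isolated sets. This is the continuous-time form of the criterion in [5], [6], and the proof is included for completeness.

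**Lemma 3.** (a) If no admissible set leaves two disjoint nonempty isolated sets, then ARC-P tolerates $f$.

(b) If, for some admissible set, $\mathcal N$ can be partitioned into two nonempty isolated sets, then ARC-P does not tolerate $f$.

*Proof.* For (b), give the two parts the values $0$ and $1$, and let the adversaries convey to each node its own value. Every differing value is discarded, so this state is an equilibrium.

For (a), let $M_\infty$ and $m_\infty$ be the limits of $M_{\mathcal N}$ and $m_{\mathcal N}$. The normal trajectories are bounded and Lipschitz. Hence, for some $t_k\to\infty$, the functions $x_i(t_k+\cdot)$ converge uniformly on $[-1,0]$ to continuous functions $y_i\le M_\infty$. The set $S=\{i\in\mathcal N:y_i(0)=M_\infty\}$ is nonempty. We claim that it is isolated.

Otherwise some $i\in S$ has $F_i+1$ normal in-neighbors outside $S$. Choose $\epsilon>0$ and then $\tau>0$ so that, on $[-\tau,0]$, these neighbors satisfy $y_j\le y_i-2\epsilon$, and also $w_+d_i(M_\infty-y_i)\le w_-\epsilon/2$. For large $k$, node $i$ keeps a value at most $x_i-\epsilon$ throughout $[t_k-\tau,t_k]$. On that interval,
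$$\dot x_i\le-w_-\epsilon+w_+d_i(M_{\mathcal N}-x_i)$$
almost everywhere. Integrating and letting $k\to\infty$ gives $y_i(0)\le y_i(-\tau)-w_-\epsilon\tau/2<M_\infty$, a contradiction.

Likewise $\{i:y_i(0)=m_\infty\}$ is nonempty and isolated. The two sets must meet, so $M_\infty=m_\infty$. ∎

### A. Necessary Conditions

**Theorem 1.** Let all in-degrees equal $d$, and let $\Delta$ be the maximum out-degree.

(a) If $d\le2F$, no general algorithm tolerates $F$.

(b) If $d>2F$ and ARC-P or a general algorithm tolerates $F$, then
$$n\ge\frac1{3P(d,F)}\qquad\text{and}\qquad\Delta>\frac1{3e\,d\,P(d,F)}.$$

*Proof.* (a) This is the degree obstruction of [5], [7]. Every proper subset of $\mathcal V$ with at most $F$ nodes is admissible. Split the in-neighbors of a node $v$ into $X_0$ and $X_1\ne\emptyset$, each of size at most $F$. Run two copies of $\mathcal V\setminus\{v\}$, with initial values $0$ and $1$ respectively, and one copy of $v$ with initial value $0$. Let $v$ hear $X_0$ from copy $0$ and $X_1$ from copy $1$, and send its messages to both copies.

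Copy $0$ together with $v$ is an execution in which $X_1$ is Byzantine, so $v$ has limit $0$. Copy $1$ together with $v$ is an execution in which $X_0$ is Byzantine, so the nodes of $X_1$ in copy $1$ have limit $0$. But copy $1$ is also an execution in which only $v$ is Byzantine, so they have limit $1$.

(b) Place the nodes independently and uniformly in three classes $V_1,V_2,V_3$. A given node has more than $F$ in-neighbors in some class with probability at most $3P(d,F)$. This event shares variables with at most $d(\Delta-1)$ of the others. If either inequality fails, the union bound or the Lovász local lemma yields a partition in which none of these events occurs. All three classes are then nonempty, because $d>2F$, and each is admissible.

With $\mathcal A=V_3$, Lemma 3(b) shows that ARC-P fails. For a general algorithm we use the argument of [3]. Arrange six copies $V_1^0,V_2^0,V_3^0,V_1^1,V_2^1,V_3^1$ in a ring, with the superscript as initial value. Edges within a class stay within each copy, and edges between classes join adjacent copies. Any two adjacent copies see an execution of the original network in which the third class is Byzantine. All six copies therefore have the same limit. That limit is $0$ for the pair $V_1^0,V_2^0$ and $1$ for the pair $V_1^1,V_2^1$, a contradiction. ∎

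We next show that ARC-P cannot approach $1/2$ on undirected networks of large minimum degree, whatever their size. Write $d_i(X)$ for the number of neighbors of $i$ in $X$, put $\operatorname{vol}X=\sum_{i\in X}d_i$, and let $\partial X$ be the number of undirected edges leaving $X$.

**Lemma 4.** Fix $0<\rho<1$, and let the minimum degree be sufficiently large. Suppose $d_i(H)\ge d_i/4$ for all $i\in W$. Then there is a set $A$ with $\operatorname{vol}A\le\rho(\operatorname{vol}H+\operatorname{vol}W)$ such that $d_i(H\cap A)\ge\rho d_i/8$ for all $i\in W\setminus A$.

*Proof.* Select each node of $H$ independently with probability $\rho$. A node $i\in W$ has fewer than $\rho d_i/8$ selected neighbors with probability at most $e^{-\rho d_i/32}\le\rho$. Let $A$ consist of these nodes and the selected ones. Its expected volume satisfies the bound. ∎

The next lemma says that a cascade with threshold near or above $1/2$ can be stopped by corrupting a set whose volume is small compared with the cascade's boundary.

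**Lemma 5.** There is an integer $J$ with the following property for all sufficiently large minimum degrees. Let $0<g\le1/(5J)$, $\tau\ge(1-g)/2$ and $\partial Y\le\kappa$. Then there are sets $Y'\supseteq Y$ and $A$ such that

- (i) $\operatorname{vol}(Y'\setminus Y)\le5J\kappa$, $\ \partial Y'\le2\kappa$ and $\operatorname{vol}A\le\kappa/100$;
- (ii) $d_i(Y')>\tau d_i$ for all $i\in Y'\setminus Y$;
- (iii) $d_i(Y'\setminus A)\le\tau d_i$ for all $i\notin Y'\cup A$.

*Proof.* Choose an integer $r$, then $\eta>0$, then $J\ge2r$, so that
$$\frac{40}r+40\eta(r+1)+\frac2{\eta J}\le\frac1{100}. \tag{2}$$
Put $Y_0=Y$. For $1\le j\le J$, let $Q_j$ be the set of nodes $i\notin Y_{j-1}$ whose excess $e_i=d_i(Y_{j-1})-\tau d_i$ is positive, and let $Y_j=Y_{j-1}\cup Q_j$. Since $\tau\ge2/5$ and $1-2\tau\le g$,
$$\operatorname{vol}Q_j\le\tfrac52\partial Y_{j-1},\qquad \partial Y_j\le\partial Y_{j-1}+g\operatorname{vol}Q_j-2\sum_{i\in Q_j}e_i.$$
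By induction, $\operatorname{vol}Q_j\le5\kappa$ and $\partial Y_j\le(1+5gj)\kappa\le2\kappa$. Summing the second inequality shows that the total excess is at most $\kappa$.

For $j>r$, call an edge between $Q_j$ and $Y_{j-r-1}$ *long*. Each long edge leaves at least $r$ of the sets $Y_0,\dots,Y_{J-1}$, so there are at most $2J\kappa/r$ long edges. Call $i\in Q_j$, with $j>r$, *bad* if $e_i>\eta d_i$ or $d_i(Y_{j-r-1})>d_i/10$. The bad nodes have total volume at most $\kappa/\eta+20J\kappa/r$. Fix $j>r$ for which the bad nodes of $Q_j$ have volume at most $2\kappa/(\eta J)+40\kappa/r$.

Set $Y'=Y_{j-1}$ and $H=Y_{j-1}\setminus Y_{j-r-1}$. Let $W$ be the set of nodes of $Q_j$ that are not bad. Then $d_i(H)\ge d_i/4$ on $W$, and $\operatorname{vol}H+\operatorname{vol}W\le5(r+1)\kappa$. Apply Lemma 4 with $\rho=8\eta$, and add the bad nodes of $Q_j$ to the resulting set $A$.

Each $i\in Q_j\setminus A$ now has at least $\eta d_i\ge e_i$ neighbors in $Y'\cap A$. Nodes outside $Y'\cup Q_j$ had no positive excess to begin with. This proves (iii). Property (ii) holds by construction, and (i) follows from the bounds above and (2). ∎

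**Theorem 2.** There are absolute constants $\gamma>0$ and $\delta$ such that ARC-P tolerates no $f\in[1/2-\gamma,1/2]$ on any undirected network of minimum degree at least $\delta$.

*Proof.* Put $L=100J$, $\rho=1/(100L)$, $g=\rho/8$ and $\gamma=g/2$. We verify the hypothesis of Lemma 3(b) for $f=(1-g)/2$. The same sets then work for every larger $f$. The idea is to attack at the smallest scale at which the network has a bottleneck.

Call $X$ *thin* if $0<\operatorname{vol}X\le\frac12\operatorname{vol}\mathcal V$ and $\partial X\le(\operatorname{vol}X)/L$. Let $\nu$ be the least volume of a thin set, or $\frac12\operatorname{vol}\mathcal V$ if there is none. Put $\kappa=\nu/L$.

*Reduction.* It suffices to find a partition $\mathcal V=R\cup B$ and a set $A_0$ such that

- both parts have volume at least $\nu/10$, and $\operatorname{vol}A_0\le\kappa/20$;
- every $i\notin A_0$ has at most $fd_i$ neighbors that lie in the opposite part and outside $A_0$.

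Indeed, enlarge $A_0$ one node at a time, adding any node $i$ with more than $fd_i$ neighbors in the current set. Each addition increases the boundary by at most $gd_i$. Suppose the volume reaches $\nu/10$, and let $C$ be the first set for which it does. The last node added has $fd_i<\nu/10$, so $\operatorname{vol}C<\nu$. Moreover,
$$\partial C\le\frac{\nu}{20L}+g\operatorname{vol}C\le\frac{\operatorname{vol}C}L.$$
Thus $C$ is thin, contrary to the definition of $\nu$. The process therefore ends in an admissible set $\mathcal A$ of volume below $\nu/10$. The sets $R\setminus\mathcal A$ and $B\setminus\mathcal A$ are nonempty and isolated, as required.

*Case 1: a thin set $X$ of volume $\nu$ exists.* Apply Lemma 5 to $\mathcal V\setminus X$ with $\tau=f$ and boundary bound $\kappa$. Call the resulting sets $\mathcal V\setminus X_1$ and $A_1$. Apply it again to $X_1$ with $\tau=1-f$ and boundary bound $2\kappa$. Call the resulting sets $B$ and $A_2$, and put $R=\mathcal V\setminus B$. Then
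$$0.95\nu\le\operatorname{vol}B\le1.1\nu,\quad \operatorname{vol}R\ge0.9\nu,\quad \partial B\le4\kappa,\quad \operatorname{vol}(A_1\cup A_2)\le0.03\kappa.$$

A node of $X_1\setminus A_1$ has at most $fd_i$ neighbors in $R\setminus A_1$, by (iii) for the first application. A node of $B\setminus X_1$ has fewer than $fd_i$ neighbors in $R$, by (ii) for the second. A node of $R\setminus A_2$ has at most $(1-f)d_i=(f+g)d_i$ neighbors in $H=B\setminus A_2$.

Let $W$ be the set of nodes of $R\setminus A_2$ with $d_i(H)>fd_i$. Then $\operatorname{vol}W\le\partial B/f\le10\kappa\le0.1\nu$. Lemma 4 gives a set $A_3$ of volume at most $1.2\rho\nu=0.012\kappa$ such that $d_i(H\cap A_3)\ge gd_i$ on $W\setminus A_3$. Take $A_0=A_1\cup A_2\cup A_3$.

*Case 2: no thin set exists.* Place each node independently and uniformly in $R$ or $B$. Let $A_1$ be the set of nodes with more than $(1+g)d_i/2=(f+g)d_i$ neighbors in the opposite part. Its expected volume is at most $e^{-g^2\delta/2}\operatorname{vol}\mathcal V$. Since $d_i\le n\le(\operatorname{vol}\mathcal V)/\delta$, the variance of $\operatorname{vol}R$ is at most $(\operatorname{vol}\mathcal V)^2/(4\delta)$. For large $\delta$, some outcome therefore has $\operatorname{vol}A_1\le0.01\kappa$ and both parts of volume at least $\nu/2$.

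Apply Lemma 4 with $H=B$ and $W=\{i\in R:d_i(B)>fd_i\}$, and again with the parts exchanged. The two sets obtained have total volume at most $2\rho\operatorname{vol}\mathcal V=0.04\kappa$. Their union with $A_1$ is the required $A_0$. ∎

### B. Sufficient Conditions

Each proof below has two parts. We first show that admissible sets are sparse in a core, and then show that the network reaches consensus.

**Theorem 3.** For every $F\ge1$ there is a network with all in-degrees $d=2F+2$ on which ARC-P tolerates $F$.

*Proof.* Choose $\ell$ with $2^\ell>F$, and put $q=d^\ell+1$. The network has three pieces.

- The *torus* consists of groups $G_{x,y}$, for $x,y\in\mathbb Z_q$, each of $F+1$ nodes. For $(x,y)\ne(0,0)$, every node of $G_{x,y}$ listens to $G_{x-1,y}\cup G_{x,y-1}$.
- The *guard* is that of the list of all $d$-subsets of the torus. Its output is $Z$.
- The *tree* is a complete $d$-ary tree of depth $\ell$ in which nodes listen to their children. Its root is replaced by $G_{0,0}$, each node of which listens to the root's $d$ children. The leaves are numbered $1,\dots,q-1$. Leaf $x$ listens to $G_{x,x}$ and to $F+1$ nodes of $Z$.

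All in-degrees equal $d$.

Let $\mathcal A$ be admissible. If it contained $F+1$ torus nodes, (1) would give $Z\subseteq\mathcal A$. By (P1), it would then contain the leaves, the rest of the tree, $G_{0,0}$, the whole torus and the whole guard. This would make $\mathcal A=\mathcal V$. So the torus contains at most $F$ adversaries.

Call a row (fixed $x$) or a column (fixed $y$) *clean* if its index is nonzero and it contains no adversary. All but at most $F$ of the $q-1$ nonzero rows are clean, and likewise for columns.

Let $S_1,S_2$ be disjoint isolated sets. Consider a group $G$ where a clean row meets a clean column. It listens to $2F+2$ normal nodes. At least $F+1$ of them lie outside one of $S_1,S_2$. Call that set $S$. Then $G\cap S=\emptyset$ by (P2). We show that $S$ is empty.

By (P2), if a group has no adversary and misses $S$, then no node that listens to the whole group is in $S$. Hence the clean column through $G$ misses $S$. So does every clean row, since it meets this column. It follows that leaf $x$ is outside $S$ whenever row $x$ is clean. Thus $S$ contains at most $F$ leaves.

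By (P3), each node of $S$ has at least two in-neighbors in $S$. A node of $G_{0,0}\cap S$ would therefore force $2^\ell>F$ leaves into $S$. So $G_{0,0}$ misses $S$.

Every directed cycle either passes through $G_{0,0}$ or stays within the torus. A cycle within the torus winds around in at least one coordinate, so it meets every row or every column. In all cases the cycle contains a node outside $S$. By (P3), $S=\emptyset$, and Lemma 3(a) applies. ∎

The networks of Theorem 3 are very large. For a fixed fraction, a size exponential in $d$ suffices, and Theorem 1 shows that exponential size is needed.

**Theorem 4.** Fix $f\in(1/3,1/2)$. For all large $d$, ARC-P tolerates $f$ on some network with all in-degrees $d$ and at most $e^{dI(f,1-2f)+o(d)}$ nodes.

*Proof.* Fix $\eta>0$ with $\alpha=1-2f-2\eta>0$. Put $F=\lfloor fd\rfloor$ and $m=\lceil d^{3/2}\rceil$. Take disjoint sets $K,K'$ of $m$ nodes each and $U$ of $d$ nodes.

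Apply Lemma 1 to each of $K,K'$ with $s=\lceil\alpha m\rceil$. Add the guard of the combined list, with output $Z$. The remaining edges are as follows.

- The nodes of $K'$ listen to the $d$-subsets of $K$ given by Lemma 2.
- Each node of $U$ listens to $F+1$ nodes of $Z$ and to $h=d-F-1\ge d/2$ nodes of $K'$. For the latter we use the first $d$ subsets given by Lemma 2.
- Every node of $K$ listens to $U$.

In Lemma 1 we have $(1-d/s)^d=e^{-O(\sqrt d)}$, so the network has at most $e^{dI(f,\alpha)+o(d)}$ nodes. Deleting $K$ leaves an acyclic digraph.

If $Z\subseteq\mathcal A$, then (P1) puts $U$, then $K$, and then every node in $\mathcal A$. By (1), an admissible set therefore has fewer than $\alpha m$ nodes in each of $K$ and $K'$.

Of two disjoint isolated sets, let $S$ be one that contains at most half of the normal nodes of $K$. The normal nodes outside $S$ form more than a fraction $(1-\alpha)/2=f+\eta$ of $K$. Lemma 2 and (P2) give $|S\cap K'|\le\eta d$.

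The normal nodes outside $S$ then form more than a fraction $1-\alpha-\eta=2f+\eta$ of $K'$. All but at most $\eta d$ nodes of $U$ listen to more than $2fh\ge F$ of them. Hence $|S\cap U|\le\eta d<d-2F$. By (P3), $S$ misses $K$. It then contains no cycle and is empty.

Lemma 3(a) applies. Letting $\eta$ tend to zero slowly with $d$ gives the stated size. ∎

For general algorithms, the size bound of Theorem 1 is tight up to a polynomial factor.

**Theorem 5.** For all $F\ge1$ and $d\ge2F+2$, there is a network with all in-degrees $d$ and at most $34d^3/P(d,F)$ nodes on which a general algorithm tolerates $F$. The algorithm reaches exact agreement in finitely many rounds.

*Proof.* Let $K=\{u_1,\dots,u_m\}$ with $m=6d^2$. Apply Lemma 1 with $s=m/3$, noting that $(1-d/s)^d\ge1/2$. Add the guard of the resulting list, and call its output $B_0$.

Add groups $B_1,\dots,B_m$ of $d$ nodes each. Every node of $B_j$ listens to $u_j$ and to $d-1$ nodes of $B_{j-1}$. Every node of $K$ listens to $B_m$. The number of nodes is at most
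$$m+md+2d\left\lceil\frac{2m}{P(d,F)}\right\rceil\le\frac{34d^3}{P(d,F)}.$$

Deleting $K$ leaves an acyclic digraph. If $B_0\subseteq\mathcal A$, then (P1) puts $B_1,\dots,B_m$, then $K$, and then every node in $\mathcal A$. So every admissible set has $|\mathcal A\cap K|<m/3$.

A normal node $u_j$ can send a message reliably to all normal nodes of $K$. It gives the message directly to $B_j$. The nodes of $B_{j+1},\dots,B_m,K$ then take, in turn, the majority of the versions received from the preceding group. Each normal node receives at least $d-1\ge2F+1$ versions, of which at most $F$ are false.

The nodes of $K$ thus simulate a complete network with fewer than one third Byzantine nodes. They run the interactive consistency algorithm of [2]. Under this assumption it gives all normal nodes the same vector of $m$ values, in which each normal node's entry is its initial value. They adopt the median of this vector, which lies in the normal initial range.

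The other nodes learn this value by majority vote, in a topological order of the network with $K$ deleted. Every node keeps its initial state until it learns the value. ∎

Let $f^*(n,d)$ be the largest value of $F/d$ such that a general algorithm tolerates $F$ on some $n$-node network with all in-degrees $d$.

**Corollary 1.** Let $d\to\infty$ and $(\ln n)/d\to c>0$. If $c\ge\frac12\ln\frac98$, then $f^*(n,d)\to1/2$. Otherwise $f^*(n,d)$ tends to the unique $f\in(1/3,1/2)$ satisfying
$$f\ln(3f)+(1-f)\ln\frac{3(1-f)}2=c.$$

*Proof.* The left side is $I(f,1/3)$, which increases from $0$ to $\frac12\ln\frac98$ on $[1/3,1/2]$. Theorem 1 gives the upper bound.

If $1/3<f<1/2$ and $I(f,1/3)<c$, then for large $d$ Theorem 5 gives a network with at most $n$ nodes that tolerates $\lfloor fd\rfloor$. Pad it to $n$ nodes with nodes that listen to $d$ original nodes and learn the decision by majority. By (P1), an admissible set of the padded network restricts to an admissible set of the original one. ∎

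Finally, one-way links are not needed merely to pass $1/3$.

**Theorem 6.** For every $0<f<(3-\sqrt5)/2$ and every integer $k\ge1$, ARC-P tolerates $f$ on some undirected network of minimum degree at least $k$.

*Proof.* Let $\varphi=(1+\sqrt5)/2$, so that $f<\varphi^{-2}$. Choose $\eta>0$ with $f(1+\eta)<\varphi^{-2}$. Choose large integers $a,b$, with $b/a$ slightly above $1/\varphi$, such that
$$b(a+b)\ge a^2,\qquad a-k>f(2a+b). \tag{3}$$

*The network.* The core is an independent set $K=K_0\cup K_1$ with $|K_0|=|K_1|=a$. We add groups of four types, arranged in a tree in which every group but the last *feeds* one other group. If $X$ feeds $X'$, they are joined by a biregular bipartite graph with degree $u$ on the side of $X$ and degree $a$ on the side of $X'$.

| Type of $X$ | Neighbors of each node in $K$ | Groups feeding $X$ | $u$ |
|---|---|---|---|
| sensor | a fixed $k$-subset | 0 | $k$ |
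| anchor | all of $K_0$ | 1 | $b$ |
| merge | none | 2 | $b$ |
| gain | none | 1 | $a+b$ |

There is one sensor for each $k$-subset of $K$, and each sensor feeds its own anchor. Repeatedly let two unused anchors feed a merge group, which feeds a new anchor, until one unused anchor remains. Follow it by a *tail* of $\ell$ pairs, each a gain group followed by an anchor. Sensor nodes have degree $2k$, and nodes of the other groups have degree $2a+b$, or $2a$ in the last anchor.

The equations $u|X|=a|X'|$ fix the group sizes up to a common factor. By (3), the sizes of successive anchors in the tail do not decrease. Let $s$ be the number of nodes in the tail's anchors. Take $\ell$ so large that the groups outside the tail have at most $\eta s$ nodes in total. Then take the common factor large and sufficiently divisible, so that all the bipartite graphs exist and $\eta s\ge1$.

Finally, add a set $Y$ of $\lceil\varphi s\rceil$ nodes, each adjacent exactly to $K$. The minimum degree is at least $k$, and
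$$d_i\le(\varphi^2+2\eta)s<s/f\quad(i\in K),\qquad d_i\le(1+\eta)|Y|\quad(i\in K_1). \tag{4}$$

*Admissible sets.* Suppose $|\mathcal A\cap K|\ge k$. By (P1), some sensor lies in $\mathcal A$. By (3), so does every group on the path from that sensor to the end of the tail. By (4), $K_0\subseteq\mathcal A$. Then $Y$, $K_1$, all sensors and all other groups follow, giving $\mathcal A=\mathcal V$.

So an admissible set has $|\mathcal A\cap K|<k$. In particular, $K_1$ contains a normal node. By (4), the number of normal nodes in $Y$ is at least
$$(1-f(1+\eta))|Y|>(1-\varphi^{-2})|Y|=|Y|/\varphi\ge s. \tag{5}$$

*Isolated sets.* Of two disjoint isolated sets, let $S$ be one containing at most half of the normal nodes of $K$. At least $a-k/2>2fa$ normal nodes of $K$ lie outside $S$, so $S$ misses $Y$ by (P2). By (4) and (5), it misses $K$. By (3), it then misses every anchor.

Each remaining node has all its neighbors in $K$ or in anchors, so it is outside $S$ by (P3). Thus $S=\emptyset$, and Lemma 3(a) applies. ∎

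Define the *threshold* of a class of networks as the supremum of those $f$ that ARC-P tolerates on members of arbitrarily large minimum in-degree.

**Corollary 2.** The thresholds are as follows, with $\gamma>0$ from Theorem 2.

| Class | Threshold |
|---|---|
| regular undirected networks | $1/3$ |
| all undirected networks | between $(3-\sqrt5)/2$ and $1/2-\gamma$ |
| all digraphs, or those with equal in-degrees | $1/2$ |

*Proof.* Consider the complete graph of degree $d\ge3F$. An admissible set has at most $F$ nodes, so $|\mathcal N|>2F$. A nonempty isolated set has at least $|\mathcal N|-F>|\mathcal N|/2$ nodes, and Lemma 3(a) applies. Conversely, a regular undirected network has $\Delta=d$, so Theorem 1 excludes every fixed $f>1/3$ for large $d$. The other rows follow from Theorems 2, 4 and 6. ∎

**Remark.** The guards restrict where adversaries can sit, but many placements remain admissible. In Theorems 3–5 every set of $F$ nodes is admissible. Now fix $f\in(1/3,1/2)$ and corrupt each node independently with probability $\alpha<f$. Some local bound fails with probability at most $ne^{-dI(f,\alpha)}$. This tends to zero for every $\alpha<1-2f$ in Theorem 4, and for every $\alpha<1/3$ in Theorem 5.

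## VI. CONCLUSION

The one-third bound does not limit the fraction of Byzantine agents in a neighborhood. On suitable directed networks ARC-P tolerates every fraction below one half, at the necessary cost of a size exponential in the degree. For general synchronous algorithms the least size is $1/P(d,F)$ up to a polynomial factor in $d$, whenever $d\ge2F+2$. On undirected networks of large minimum degree, ARC-P can pass one third but cannot approach one half.

Three questions remain open. We have not decided whether in-degree $2F+1$ suffices for every $F$. The size exponent for ARC-P is located only between $I(f,1/3)$ and $I(f,1-2f)$. The exact undirected threshold is unknown, and our constant $\gamma$ is very small.
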